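# Permanent Plateaux in Gradient Training of ReLU Networks: A Sharp Sample-Size Threshold for Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network improves on a fixed spline basis only if training moves its knots to the right places. We determine the sample size at which this starts to happen. A univariate two-layer network with $n$ linear pieces is trained on $m$ random samples of a smooth, uniformly convex function, with label noise $\sigma\ge0$. The best approximation is statistically within reach once $N=m/(n+\sigma^2n^5)$ exceeds any positive power of $n$. We prove that training undergoes a transition much later, at $N=n^{3/2}$. Above this value, gradient flow leaves its plateau and asymptotically attains the best free-knot error. In a polynomial range below it, the plateau never ends, and the error stays at that of the initial knots. The threshold is $m=n^{5/2}$ for exact labels and $m=n^{13/2}$ for a fixed noise level. For every exponent of $N$ between $0$ and $3/2$, the loss has a local minimum near every smooth knot distribution. Active Neuron Least Squares terminates at these minima, and natural gradient flow is trapped as well.

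## 1. Introduction

Neural networks are attractive for approximation because their basis functions can adapt to the target. For a univariate two-layer ReLU network, adaptation means moving the knots of a linear spline. The best positions for the knots have long been known [3]. Whether gradient training on a finite sample finds them is a separate question.

Ainsworth and Shin [1] studied this model in the *adaptive regime*, where there are more data than parameters, and asked whether training reaches a good solution. They related plateaux in the loss to periods in which no knot crosses a data point. They also described stationary points through local least squares lines, and proposed Active Neuron Least Squares (ANLS) as a way of leaving a plateau. They observed that training is often trapped, but their analysis does not say when, or how much accuracy is lost.

Other work addresses parts of this question. Gentile and Welper [10] proved approximation rates with infinite data while the knots stay near their initial positions. Welper [18] studied equidistribution at critical points of the population loss. Barboni, Peyré and Vialard [2] proved convergence of the feature distribution at infinite width, and Huang et al. [12] constructed attracting suboptimal minima of a population loss. The attraction of knots to individual samples is described in [17, 19]. For several smooth problems, the empirical landscape resembles the population landscape once the sample size exceeds the number of parameters by a logarithmic factor [14]. Thresholds for feature learning are also known when the input dimension grows [15]. None of these results gives the amount of data needed for $n$ knots to adapt.

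The present work identifies that amount. For $m$ samples with noise level $\sigma$, define the oversampling ratio
$$N=\frac{m}{n+\sigma^2n^5}.\tag{1.1}$$
It measures how far the estimation error lies below the approximation error, which is of order $n^{-4}$. Writing $\ll$ for a gap of an arbitrarily small power of $n$, our results are these.

- If $n^{4/3}\ll N\ll n^{3/2}$, the plateau is permanent. Under gradient flow no knot ever moves more than $O(\log^6n)$ mesh widths, and the leading term of the error never improves (Theorem 3.1).
- If $N\gg n^{3/2}$, the same initialization gives a plateau of length of order $n^5$. The error then approaches the best possible value, including its constant (Theorem 3.2).
- If $1\ll N\ll n^{3/2}$, every smooth knot distribution is realized by a local minimum that ANLS cannot improve (Theorem 4.1). Natural gradient flow is trapped throughout this range (Theorem 4.2).

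The exponent has a simple heuristic explanation. In suitable units, the knots form an elastic chain with unit spacing. A suboptimal distribution drives each knot with a force of order $1/n$, and the sample adds a random force of order $\epsilon=N^{-1/2}$. A block of $L$ knots feels an average random force $\epsilon L^{-1/2}$, while displacing it by one spacing meets an elastic force $L^{-2}$. These balance at $L=\epsilon^{-2/3}$, so the chain can resist a force $\epsilon^{4/3}$. This equals $1/n$ when $N=n^{3/2}$.

That heuristic is the collective pinning argument of Fukuyama and Lee [9] and of Larkin and Ovchinnikov [13]. Our proof of pinning uses stationary barriers, as in Dirr, Dondl and Scheutzow [7]. We build them from left to right by local choices, an idea of Dondl, Jesenko and Scheutzow [8]. Without sampling error, the slow motion of the knots resembles the quantization flow of Caglioti, Golse and Iacobelli [4].

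Two difficulties are specific to our setting. All knots see the same sample. Also, gradient flow on both layers is nonlocal and has no comparison principle, so a barrier can be crossed. We show that crossing it appreciably would dissipate more loss than is available.

Section 2 sets up the problem and Section 3 treats gradient flow. Section 4 treats two methods designed to avoid plateaux, and Section 5 gives examples. The proofs are in the appendices.

## 2. Model Problem

Fix $f\in C^4[0,1]$ with $f''>0$. The data are $y_i=f(x_i)+\sigma z_i$ for $1\le i\le m$. The $x_i$ are uniform on $[0,1]$, the $z_i$ are standard Gaussian, and all are independent. The network is
$$u(x;\theta)=c_{-1}+c_0x+\sum_{j=1}^{n-1}c_j(x-b_j)_+,\qquad \theta=(b,c).$$
This is the model of [1] with the affine part written explicitly. We put $b_0=0$ and $b_n=1$. The loss and the risk are
$$\mathcal L(\theta)=\frac1{2m}\sum_{i=1}^m(u(x_i;\theta)-y_i)^2,\qquad \mathcal R(\theta)=\frac12\int_0^1(u-f)^2dx.$$

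A *gradient flow* is an absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. For a locally Lipschitz semialgebraic function such as $\mathcal L$, every solution satisfies [6, Section 5]
$$\mathcal L(\theta(s))-\mathcal L(\theta(t))=\int_s^t\|\dot\theta\|^2.\tag{2.1}$$
Since $\mathcal L\ge0$, solutions extend to all times. Our statements apply to every solution.

A *profile* is a function $X\in C^2[0,1]$ with $X(0)=0$, $X(1)=1$ and $X'>0$. The associated initialization $\theta^0$ has knots $b_j^0=X(j/n)$ and least squares coefficients. Equispaced knots correspond to $X(s)=s$. Set
$$R(X)=\frac1{1440}\int_0^1f''(X)^2(X')^5ds,\qquad R_*=\min_XR(X)=\frac1{1440}\Big(\int_0^1(f'')^{2/5}dx\Big)^5.$$
By [3], $n^4\inf_\theta\mathcal R(\theta)\to R_*$. Thus $R(X)$ is the error constant of the initial knots, and $R_*$ is the best constant that any network can achieve.

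We let $n\to\infty$ with $f$, $X$ and $\gamma>0$ fixed. Both $m$ and $\sigma\ge0$ may depend on $n$, and $m$ is bounded by some fixed power of $n$. An event is *negligible* if its probability decays faster than every power of $n$. Each theorem holds outside a negligible event, with deterministic $o(1)$ terms.

## 3. Gradient Flow Analysis

### 3.1. Permanent Plateaux

Just below the threshold, training the knots brings no gain at leading order, however long it continues.

**Theorem 3.1.** *Suppose $n^{4/3+\gamma}\le N\le n^{3/2-\gamma}$. Every gradient flow from $\theta^0$ satisfies*
$$\sup_{t\ge0}\max_j|b_j(t)-b_j^0|\le\frac{8\log^6n}{n},\qquad \sup_{t\ge0}\big|n^4\mathcal R(\theta(t))-R(X)\big|=o(1).$$

*Proof.* See Appendix D. ∎

No assumption is made on the activation patterns along the trajectory.

### 3.2. Convergence Above the Threshold

With slightly more data the plateau ends, and gradient flow finds the optimal knot distribution.

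**Theorem 3.2.** *Suppose $N\ge n^{3/2+\gamma}$. There is a constant $C=C(f,X)$ such that, for each fixed $T>0$, every gradient flow from $\theta^0$ satisfies*
$$\sup_{t\le Tn^5}\big|n^4\mathcal R(\theta(t))-R(X)\big|\le CT+o(1),\qquad \sup_{t\ge Tn^5}n^4\mathcal R(\theta(t))\le R_*+\frac CT+o(1).$$
*Moreover, for each fixed $K$, every stationary point with $K^{-1}\le n(b_j-b_{j-1})\le K$ for all $j$ and $c_1,\dots,c_{n-1}\ne0$ has $n^4\mathcal R=R_*+o(1)$.*

*Proof.* See Appendix E. ∎

Together, the two theorems show that the exponent $3/2$ cannot be improved in either.

## 4. Limits to the Avoidance of Plateaux

The obstruction belongs to the loss itself, and it persists far below the range of Theorem 3.1.

### 4.1. Active Neuron Least Squares

An ANLS step [1] moves one knot across one sample and refits the coefficients. The method stops when no such step lowers the loss.

**Theorem 4.1.** *Suppose $n^\gamma\le N\le n^{3/2-\gamma}$. Then $\mathcal L$ has a local minimum with $c_1,\dots,c_{n-1}>0$ and, uniformly in $j$,*
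$$|b_j-X(j/n)|\le\frac{7\log^6n}{n},\qquad n(b_j-b_{j-1})=X'(j/n)+o(1),\qquad n^4\mathcal R=R(X)+o(1).$$
*Its loss cannot be lowered by moving all knots simultaneously, each across at most $N^{1/7}$ samples, and refitting the coefficients. In particular, ANLS terminates there.*

*Proof.* See Appendix F. ∎

These minima have no dead or coincident neurons. For a non-optimal $X$, they are stationary points of the kind that Theorem 3.2 excludes above the threshold. For the optimal $X$, the theorem shows that $N\ge n^\gamma$ already suffices for a fitted network with error constant $R_*$ to exist.

### 4.2. Natural Gradient

A second remedy for plateaux is the natural gradient [16]:
$$\dot\theta=-\Big(\frac1m\sum_i\nabla_\theta u(x_i)\nabla_\theta u(x_i)^T\Big)^{-1}\nabla\mathcal L.\tag{4.1}$$

**Theorem 4.2.** *Suppose $n^\gamma\le N\le n^{3/2-\gamma}$. Every Filippov solution of (4.1) from $\theta^0$ satisfies, for all $t\ge0$,*
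$$\max_j|b_j(t)-b_j^0|\le\frac{7\log^6n}{n},\qquad n^4\mathcal R(\theta(t))\ge R(X)-o(1).$$

*Proof.* See Appendix F. ∎

## 5. Examples

The following examples are asymptotic consequences of the theorems.

**The cost of a permanent plateau.** For $f(x)=e^{ax}$ and equispaced initial knots,
$$\frac{R(X)}{R_*}=\frac{e^{2a}-1}{2a}\Big(\frac{2a/5}{e^{2a/5}-1}\Big)^5.$$
This ratio is about $820$ for $a=20$ and grows like $a^4$.

**Exact labels.** Let $\sigma=0$. With $m=n^{2.4}$ samples for $2n$ parameters, gradient flow never improves on the error constant of its initial knots. With $m=n^{2.6}$ it attains $R_*$. The randomness of the inputs alone causes the failure.

**Noisy labels.** Let $\sigma>0$ be fixed. Gradient flow adapts the knots when $n\ll m^{2/13}$, and at such widths the risk is much larger than $m^{-8/13}$. The usual rate $m^{-4/5}$ requires $n\asymp m^{1/5}$. Theorems 4.1 and 4.2 apply to all intermediate widths $m^{2/13}\ll n\ll m^{1/5}$.

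## 6. Conclusion

Having more data than parameters does not ensure that the knots adapt. For smooth convex targets the transition occurs at $m\approx n^{5/2}+\sigma^2n^{13/2}$, a factor $n^{3/2}$ beyond what estimation requires.

For ordinary gradient flow we have proved trapping only when $N\gg n^{4/3}$. We expect it throughout the range of Theorem 4.1, but have not proved this. Finite step sizes, random initial coefficients and targets with inflection points are also not covered.

## Appendix A. Preliminary Estimates

### A.1. Rescaling and notation

In all appendices, inputs and parameters are multiplied by $n$, outputs by $n^2$, and gradient flow time by $n^{-3}$. The network becomes $u=nc_{-1}+c_0x+\sum c_j(x-b_j)_+$ on $[0,n]$, and the noise level becomes $\bar\sigma=n^2\sigma$. The curvature $\kappa=f''$ satisfies $\kappa\asymp1$, $\kappa'=O(n^{-1})$ and $\kappa''=O(n^{-2})$. We extend $f$ to $[-n,2n]$ with the same bounds.

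Let $\mu$ give mass $n/m$ to each sample. The rescaled dynamics is the gradient flow of
$$\mathcal L(\theta)=\frac12\int_{[0,n]}\big[(u-y)^2-(f-y)^2\big]d\mu,$$
and $\frac12\int_0^n(u-f)^2dx=n^5\mathcal R$.

Put $\epsilon=N^{-1/2}$, except for Theorem 3.2. There we assume without loss that $\gamma\le1/4$ and take the larger value $\epsilon=n^{-3/4-\gamma/2}$. In all cases
$$(1+\bar\sigma^2)\frac nm\le\epsilon^2,\qquad n^{-1}\le\epsilon\le n^{-\gamma/2}.$$
Set $\eta=n^{1/2}\epsilon$ and $\vartheta=n^{3/4}\epsilon$. We write $A\preceq B$, or $A=\tilde O(B)$, if $|A|\le(\log n)^CB$ for large $n$. Unsubscripted $c$ and $C$ are positive constants. For a sequence $d$, $\|d\|$ is the Euclidean norm and $(Dd)_j=d_j-d_{j-1}$.

We may condition on $|z_i|\le\log n$ for all $i$. We may also replace the sample by a marked Poisson process of intensity $m/n$ on $[-n,2n]$. Indeed, this process has exactly $m$ points in $[0,n]$ with probability at least $cm^{-1/2}$, so negligible events stay negligible under that conditioning. Points outside $[0,n]$ do not enter $\mathcal L$. Write $\tilde\mu$ for $\mu$ minus its mean.

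Fix a large constant $K$. A *cell* is an interval in $[-n,2n]$ with length in $[1/K,K]$. A sequence of knots is a *regular string* if each $I_j=(b_{j-1},b_j]$ is a cell, and we write $h_j=|I_j|$. A parameter $\theta$ is *regular* if its knots form a regular string and $c_1,\dots,c_{n-1}\in[1/K,K]$. We take $K$ so large that $h_j^0$ and $\kappa(b_j^0)h_j^0$ lie in $[3/K,K/3]$.

A sample lying exactly at a knot may be shared between the two adjacent cells with any nonnegative weights summing to one. All estimates are uniform in these weights.

### A.2. Sampling errors

For a cell $I$ of length $h$, let $\tau\in[-1,1]$ be the increasing affine coordinate on $I$. Let $\bar\ell_I$ be the best affine approximation of $f$ in $L^2(I)$, and let $\ell_I$ be the least squares line of the samples in $I$. Put
$$\omega=\kappa^{1/5},\qquad q(I)=\int_I\omega^2dx,\qquad p(I)=\frac{\kappa(\text{midpoint})\,h^2}{12}.$$
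Taylor expansion at the midpoint gives
$$f-\bar\ell_I=\frac p2(3\tau^2-1)+\frac{\kappa'h^3}{240}(5\tau^3-3\tau)+O(n^{-2}).\tag{A.1}$$
Consequently, at either endpoint $x$ of $I$,
$$(f-\bar\ell_I)(x)=\frac{\omega(x)q^2}{12}+O(n^{-2}),\qquad\text{and}\qquad \frac12\int_I(f-\bar\ell_I)^2dx=\frac{q^5}{1440}+O(n^{-2}).\tag{A.2}$$
Define the centred random variables
$$\xi^\pm(I)=\frac1h\int_I(1\pm3\tau)(y-\bar\ell_I)\,d\mu,\qquad \chi^\pm(I)=p(I)\xi^\pm(I),$$
$$\zeta(I)=\frac12\int_I\big[(y-\bar\ell_I)^2-(y-f)^2\big]d\tilde\mu.$$
For a block $B$ of at most $n$ consecutive indices, let $\Omega_B(b)=\min_a\sum_{j\in B}|h_j-a|$.

**Lemma A.1.** *Let $\mathcal N(I)$ be one of $\xi^\pm$, $\chi^\pm$, $\zeta$, or $\int_I\tau^kd\tilde\mu$ with $k\le2$. Outside a negligible event, for all blocks $B$ and all regular strings $b,b'$ whose knots on $B$ differ by at most $r$,*
$$\sum_{j\in B}\mathcal N(I_j)\preceq\epsilon\sqrt{|B|(1+\Omega_B(b))}+\epsilon^2|B|,\tag{A.3}$$
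$$\sum_{j\in B}\big(\mathcal N(I_j)-\mathcal N(I_j')\big)\preceq\epsilon\sqrt{|B|(r+\Omega_B(b)+\Omega_B(b'))}+\epsilon^2|B|.\tag{A.4}$$

*Proof.* Each $\mathcal N(I)$ has the form $\int_I(\alpha_I(x)+\bar\sigma z\beta_I(x))\,d\tilde\mu$, where $\alpha_I,\beta_I$ are bounded and Lipschitz in the endpoints of $I$. One sample contributes $\tilde O(\epsilon^2)$.

For fixed equispaced strings, the two sums have variances $O(\epsilon^2|B|)$ and $O(\epsilon^2|B|r)$. Bernstein's inequality gives both bounds with failure probability $O(e^{-c\log^2n})$. Take a union bound over the polynomially many equispaced strings with end knots in $m^{-2}\mathbb Z$. Outside a negligible event, every interval of length $n/m$ holds $\tilde O(1)$ samples. Rounding the end knots therefore costs $\tilde O(\epsilon^2)$ per cell. This proves the lemma for all equispaced strings.

For general $b$, let $b^B$ be the equispaced string with the same end knots on $B$. Then $|b_j-b_j^B|\le2\Omega_B(b)$. Bisect $B$ repeatedly, down to single cells. If $B''$ is a half of $B'$, replacing $b^{B'}$ by $b^{B''}$ on $B''$ changes the sum by $\tilde O(\epsilon\sqrt{|B'|\Omega_{B'}}+\epsilon^2|B'|)$.

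On each of the $O(\log n)$ levels, $\sum\Omega_{B'}\le\Omega_B$. By Cauchy–Schwarz, the sums for $b$ and $b^B$ differ by $\tilde O(\epsilon\sqrt{|B|\Omega_B}+\epsilon^2|B|)$. Both claims follow. ∎

We work on this event from now on. Taking $|B|=1$ shows that the empirical Gram matrix of the affine functions on a cell is within $\tilde O(\epsilon)$ of the Lebesgue one. Hence $\ell_I-\bar\ell_I$ has the values $\xi^\pm(I)+\tilde O(\epsilon^2)$ at $\tau=\pm1$, and $\xi^\pm(I)\preceq\epsilon$.

### A.3. The equation for the knots

For a regular string, write $q_j=q(I_j)$ and $\ell_j=\ell_{I_j}$. Let $\ell$ and $\bar\ell$ be the piecewise affine functions formed by the local lines. Define
$$\mathcal E(b)=\frac1{1440}\sum_{j=1}^nq_j^5,\qquad e=u-\ell,\qquad J_j=\ell_j(b_j)-\ell_{j+1}(b_j).$$
Orthogonality on each cell and (A.2) give
$$\mathcal L(\theta)=\mathcal E(b)+U(b)+\tfrac12\|e\|_\mu^2,\qquad U(b)=\sum_j\zeta(I_j)+\tilde O(\eta^2)=o(n).\tag{A.5}$$
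Likewise $n^5\mathcal R=\mathcal E(b)+\frac12\int(u-\bar\ell)^2dx+O(1/n)$. Therefore
$$n^5\mathcal R\ge\mathcal E(b)-o(n),\qquad\text{and}\qquad n^5\mathcal R=\mathcal L+o(n)\ \text{ whenever }\mathcal L\le Cn.\tag{A.6}$$
Note that $\mathcal E(b^0)=nR(X)+o(n)$.

By (A.2),
$$J_j=\frac{\omega(b_j)}{12}(q_{j+1}^2-q_j^2)+\xi^+(I_j)-\xi^-(I_{j+1})+\tilde O(\epsilon^2).\tag{A.7}$$
Define the *force* on the $j$th knot by
$$G_j(b)=-\partial_j\mathcal E(b)+\chi^+(I_j)-\chi^-(I_{j+1}),\qquad -\partial_j\mathcal E(b)=\frac{\omega(b_j)^2}{288}(q_{j+1}^4-q_j^4).$$

For $0\le j<n$, let $P_j=\int_{(b_j,n]}(u-y)\,d\mu$ and $Q_j=\int_{(b_j,n]}(x-b_j)(u-y)\,d\mu$. Set both to zero for $j\ge n$, and put $\nu_j=\sum_{|i-j|\le1}(|P_i|+|Q_i|)$. For a suitable sharing of the samples at knots, any $v\in-\partial\mathcal L(\theta)$ has components
$$v_{b_j}=c_jP_j,\qquad v_{c_j}=-Q_j\quad(j\ge0),\qquad v_{c_{-1}}=-nP_0.$$
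In particular, $\|\nu\|\le C\|v\|$ when $\theta$ is regular.

At a stationary point with nonzero coefficients, the network coincides with the local least squares lines, as in [1]. The next lemma extends this description away from equilibrium.

**Lemma A.2.** *Suppose the knots form a regular string, and let $e_j^*$ be the supremum of $|e|$ on $I_j\cup I_{j+1}$. Then*
$$e_j^*\le C\nu_j,\qquad |h_{j+1}-h_j|+|c_j-\kappa(b_j)h_j|\le Ce_j^*+\tilde O(\epsilon).\tag{A.8}$$
*If $\theta$ is regular and $v\in-\partial\mathcal L(\theta)$, there are numbers $A_j$ with $|A_j|+|A_{j+1}|\le C\nu_j$ such that*
$$v_{b_j}=G_j(b)+A_j-A_{j+1}+\tilde O(\nu_j^2+\epsilon^2).\tag{A.9}$$

*Proof.* Since $y-\ell_j$ is orthogonal to affine functions on $I_j$,
$$\int_{I_j}e\,d\mu=P_{j-1}-P_j,\qquad \int_{I_j}(x-b_{j-1})e\,d\mu=Q_{j-1}-Q_j-h_jP_j.$$
These two moments determine $e$ on $I_j$, so $e_j^*\le C\nu_j$. Continuity of $u$ gives $J_j=e(b_j+)-e(b_j-)$. Solving for the endpoint values of $e$, we obtain
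$$J_j=\frac{2P_{j-1}+4P_j}{h_j}+\frac{4P_j+2P_{j+1}}{h_{j+1}}+\frac{6(Q_j-Q_{j-1})}{h_j^2}+\frac{6(Q_{j+1}-Q_j)}{h_{j+1}^2}+\tilde O(\epsilon\nu_j).\tag{A.10}$$
By (A.7), $|h_{j+1}-h_j|\le C|J_j|+\tilde O(\epsilon)$. At $b_j$, the slope of $u$ jumps by $c_j$, and that of $\ell$ jumps by $\kappa(b_j)(h_j+h_{j+1})/2+\tilde O(\epsilon)$. This proves (A.8).

Put
$$M_j=\frac{c_j}{6/h_j+6/h_{j+1}},\qquad A_j'=\frac{2(P_j-P_{j-1})}{h_j}+\frac{6(Q_j+Q_{j-1})}{h_j^2}.$$
Then (A.10) reads
$$J_j=\frac{v_{b_j}}{M_j}+A_{j+1}'-A_j'-12Q_j(h_{j+1}^{-2}-h_j^{-2})+\tilde O(\epsilon\nu_j).$$
Insert (A.7) and multiply by $M_j$. By (A.8), $M_j$ is within $\tilde O(\nu_j+\epsilon)$ of each of $p(I_j)$, $p(I_{j+1})$ and
$$M_j^0=\omega(b_j)(q_j^2+q_{j+1}^2)/24.$$
Each term that $M_j$ multiplies is itself $\tilde O(\nu_j+\epsilon)$. Making the corresponding replacements gives (A.9) with $A_j=p(I_j)A_j'$. ∎

We record three further properties. First, the same replacements in (A.7) give
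$$G_j=M_j^0J_j+\tilde O(\epsilon|J_j|+\epsilon^2).\tag{A.11}$$

Second, increasing $b_{j-1}$ or $b_{j+1}$ by $r$ increases $-\partial_j\mathcal E$ by at least $cr$. By (A.4), it changes the random terms by $\tilde O(\epsilon\sqrt r+\epsilon^2)$. Thus, for regular strings,
$$b_j=b_j',\quad b_{j\pm1}\le b_{j\pm1}'\quad\Longrightarrow\quad G_j(b)\le G_j(b')+\tilde O(\epsilon^2).\tag{A.12}$$

Third, if $d_0=d_n=0$, then on the convex set of regular strings
$$\nabla^2\mathcal E[d,d]=\sum_j\frac{q_j^3}{72}\big(D(\omega^2d)\big)_j^2+\sum_j\frac{q_j^4}{288}\big(D((\omega^2)'d^2)\big)_j\ \ge\ c\|Dd\|^2-\frac C{n^2}\|d\|^2.\tag{A.13}$$
Here $\omega$ is evaluated at the knots, and the second sum is $O(n^{-1}\|d\|\|Dd\|+n^{-2}\|d\|^2)$.

## Appendix B. Energy Estimates

This appendix shows that gradient flow cannot dissipate much loss in a short time. All strings run from $0$ to $n$. Fix a partition $\mathcal P$ of $\{1,\dots,n\}$ into blocks of size comparable to $\sqrt n$.

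**Lemma B.1.** *Let $b,b'$ be regular strings, let $d=b'-b$, and let $h$ be the sequence of cell lengths of $b$. Then*
$$U(b)-U(b')\preceq\eta(\|d\|+\|Dh\|+\eta).\tag{B.1}$$
*If $\sum_{B\in\mathcal P}\Omega_B(b)\preceq\sqrt n$, then*
$$U(b')\preceq\vartheta(1+\|Dd\|)^{1/2}+\eta^2.\tag{B.2}$$
*At $\theta^0$ we have $\|e\|_\mu\preceq\eta$.*

*Proof.* Let $g_b$ be the continuous linear spline with values $f(b_j)-p(I_{\max(j,1)})$ at the knots. By (A.1), $g_b-\bar\ell=O(|h_j-h_{j-1}|+1/n)$ on $I_j$, with $h_0:=h_1$. Comparing the least squares fit with $g_{b^0}$ proves the last claim.

Let $\tilde U(b)$ be the loss of $g_b$ minus $\frac12\int(g_b-f)^2dx$. By (A.5),
$$\tilde U(b)-U(b)=\tfrac12\|g_b-\ell\|_\mu^2-\tfrac12\int(g_b-\bar\ell)^2dx+O(1/n)\preceq\eta(\|Dh\|+\eta).$$
The same holds for $b'$, and $\|Dh'\|\le\|Dh\|+4\|d\|$.

Along the segment from $b$ to $b'$, the derivative $\dot g$ is affine on each cell. On $I_j$ it has size $O(\sum_{|i-j|\le2}|d_i|)$. The derivative of $\tilde U$ is therefore, almost everywhere,
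$$\int(g-\ell)\dot g\,d\mu-\int(g-\bar\ell)\dot g\,dx\preceq\epsilon\sum_j|d_j|\le\eta\|d\|.$$
This proves (B.1).

For (B.2), note that $\sum_B\Omega_B(b')\le\sum_B\Omega_B(b)+\sqrt n\|Dd\|$. Sum (A.3) over $\mathcal P$ and use Cauchy–Schwarz. ∎

**Lemma B.2.** *In the setting of Theorem 3.2, let $\theta$ be regular and let $v\in-\partial\mathcal L(\theta)$ satisfy $\|v\|\le n^{-1/2}\log n$. Then $\sum_{B\in\mathcal P}\Omega_B(b)\preceq\sqrt n$. For every $d$ with $d_0=d_n=0$,*
$$\langle v_b+\nabla\mathcal E(b),d\rangle\preceq\vartheta\big(n^{-1/2}\|d\|+\|Dd\|\big).\tag{B.3}$$

*Proof.* Let $o_B$ be the oscillation of $h_j$ on $B\in\mathcal P$, and let $\|\cdot\|_B$ denote the norm restricted to $B$. By (A.9), $G_j\preceq\nu_j+\epsilon^2$. Sum this between any two cells of $B$ and apply (A.3). Since $\epsilon\le n^{-3/4}$,
$$o_B\preceq n^{-1/2}+n^{1/4}\|\nu\|_B+n^{-1/4}\sqrt{o_B}.$$
The last term can be absorbed. Hence $\rho_B:=1+\Omega_B\preceq1+n^{3/4}\|\nu\|_B$, and so $\sum\rho_B^2\preceq\sqrt n$. This proves the first claim.

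By (A.3), every partial sum of $\chi^\pm$ within $B$ is $\tilde O(\vartheta n^{-1/2}\rho_B)$. Summation by parts gives
$$\sum_j\chi^+(I_j)d_j\preceq\vartheta n^{-1/2}\sum_B\rho_B\big(n^{-1/4}\|d\|_B+n^{1/4}\|Dd\|_B\big)\preceq\vartheta\big(n^{-1/2}\|d\|+\|Dd\|\big).$$
The sum $\sum_j\chi^-(I_j)d_{j-1}$ obeys the same bound. The remaining terms of (A.9) contribute
$$O(\|v\|\|Dd\|)+\tilde O\big((\|v\|^2+\sqrt n\,\epsilon^2)\|d\|\big),\tag{B.4}$$
which is also within (B.3). ∎

We now fix parameters for the two gradient flow theorems. In the table, $\Lambda_0$ is a sufficiently large fixed power of $\log n$.

| | $\bar V$ | $\alpha$ | $\beta$ | $s_0$ |
|---|---|---|---|---|
| Theorem 3.1 | $\eta^{1/2}$ | $\Lambda_0\eta$ | $\alpha^2\log^2n$ | $1$ |
| Theorem 3.2 | $n^{-1/2}\log n$ | $\Lambda_0\vartheta n^{-1/2}$ | $\Lambda_0\vartheta$ | $\beta n$ |

In both cases $\beta$ is bounded by a negative power of $n$, and
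$$\eta^2\le\beta,\qquad s_0\ge1,\qquad n^{-1}+\alpha^2\log^2n\le C\beta/s_0=o(\bar V^2).\tag{B.5}$$

**Lemma B.3.** *Let $\theta,\theta'$ be regular, let $d=b'-b$, and let $v\in-\partial\mathcal L(\theta)$ satisfy $\|v\|\le\bar V$. Then*
$$\mathcal L(\theta)-\mathcal L(\theta')+c\|Dd\|^2\le(\|v\|+\alpha)\|d\|+Cn^{-2}\|d\|^2+C\|v\|^2+\beta.\tag{B.6}$$
*For $d=b'-b^0$, with no condition on the gradient,*
$$\mathcal L(\theta^0)-\mathcal L(\theta')+c\|Dd\|^2\le Cn^{-1/2}\|d\|+\min\big\{\alpha\|d\|+\beta,\ \tilde O(\vartheta+\vartheta^{4/3})\big\}.\tag{B.7}$$

*Proof.* By (A.5) and (A.13),
$$\mathcal L(\theta)-\mathcal L(\theta')+2c\|Dd\|^2\le-\langle\nabla\mathcal E(b),d\rangle+Cn^{-2}\|d\|^2+U(b)-U(b')+\tfrac12\|e\|_\mu^2.$$
By (A.8), $\|e\|_\mu\le C\|v\|$ and $\|Dh\|\preceq\|v\|+\eta$.

For Theorem 3.1, substitute (A.9). The random terms contribute $\tilde O(\eta\|d\|)$, the remainder is (B.4), and (B.1) controls $U$. For Theorem 3.2, use (B.3) and (B.2) instead. In both cases Young's inequality gives (B.6).

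At $\theta^0$ we have $\|\nabla\mathcal E(b^0)\|+\|Dh^0\|\le Cn^{-1/2}$, $\Omega_B(b^0)\le C$ for $B\in\mathcal P$, and $\|e\|_\mu\preceq\eta$. Also $\|d\|\le n^{3/2}$. Applying (B.1) and (B.2) to the first display gives (B.7). ∎

The next proof relies on the coefficient of $\|v\|\|d\|$ in (B.6) being exactly one.

**Lemma B.4.** *If a gradient flow from $\theta^0$ is regular on $[0,t]$, then*
$$\mathcal L\big(\theta((t-s_0)_+)\big)-\mathcal L(\theta(t))\le C\beta.\tag{B.8}$$
*Moreover, at time $t$,*
$$\|Dh\|+\max_j|c_j-\kappa(b_j)h_j|\preceq\sqrt\beta,\qquad \mathcal L=\mathcal E(b)+o(n).\tag{B.9}$$

*Proof.* Put $E(s)=\mathcal L(\theta(t-s))-\mathcal L(\theta(t))$ and $W(s)=E(s)/s$. By (2.1), $\|\theta(t)-\theta(t-s)\|\le s\sqrt{W(s)}$. Hence (B.7) gives
$$E(t)\le C\big((n^{-1}+\alpha^2)t+\beta\big).\tag{B.10}$$
This proves (B.8) when $t\le s_0$.

Otherwise, let $s_1=\min(t,n^2)$. Then $W(s_1)\le C\beta/s_0$. This follows from (B.10) if $s_1=t$, and from $E\le Cn$ if $s_1=n^2$.

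For almost every $s$ we have $sW'=\|v\|^2-W$, where $v=\dot\theta(t-s)$. Suppose $W(s)\le\bar V^2$. If $\|v\|^2\ge W$, then $W'\ge0$. If not, (B.6) applies and gives
$$W-\|v\|\sqrt W\le\alpha\sqrt W+\frac{CsW}{n^2}+\frac{CW+\beta}{s}.$$
Since $W-\|v\|^2\le2(W-\|v\|\sqrt W)$, in either case
$$-W'\le\Big(\frac1{s\log n}+\frac C{n^2}+\frac C{s^2}\Big)W+\frac{\alpha^2\log n}{s}+\frac{2\beta}{s^2}.$$
The bracket has a bounded integral over $[1,n^2]$. Gronwall's inequality, run downward from $s_1$, and (B.5) give $W\le C\beta/s_0$ on $[s_0,s_1]$. The condition $W\le\bar V^2$ persists by continuity, because $\beta/s_0=o(\bar V^2)$. This proves (B.8).

If $t\ge1$, choose $t'\in[t-1,t]$ with $\|\dot\theta(t')\|^2\le C\beta$. If $t<1$, take $t'=0$. Then $\|e(t')\|_\mu\preceq\sqrt\beta$ and $\|\theta(t)-\theta(t')\|\le C\sqrt\beta$. Now (B.9) follows from (A.8), (A.5) and the monotonicity of the loss. ∎

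## Appendix C. Construction of Barriers

Assume $n^\gamma\le N\le n^{3/2-\gamma}$, and put
$$L=\epsilon^{-2/3},\qquad F=L^{-2}=\epsilon^{4/3}\ge n^{-1+2\gamma/3},\qquad \Lambda=\log^2n.$$

**Lemma C.1.** *Outside a negligible event, there is a regular string $\bar b_0<\dots<\bar b_n$ such that*
$$\Lambda^3\le\bar b_j-b_j^0\le7\Lambda^3\quad(0\le j\le n),\qquad G_j(\bar b)\le-cF\quad(0<j<n),$$
$$\bar h_i-\bar h_j\preceq\epsilon|i-j|^{1/2}\quad(|i-j|\le L).$$

Reflection $x\mapsto n-x$ gives a corresponding string $\underline b$ to the left of $b^0$, with $G_j(\underline b)\ge cF$.

*Proof.* **Step 1: a recursion.** Let $\Phi_j(h)=\kappa(b_j^0)^2(h^4-(h_j^0)^4)/288$. Any regular string with $\max_j|b_j-b_j^0|\preceq1$ satisfies
$$G_j=\Phi_{j+1}(h_{j+1})-\Phi_j(h_j)+\chi^+(I_j)-\chi^-(I_{j+1})+\tilde O(1/n).\tag{C.1}$$
Let $H_j$ be the inverse of $\Phi_j$ on a small fixed interval around $0$, extended by constants. It takes values in $[2/K,K/2]$, with $H_j(0)=h_j^0$ and $H_j'\asymp1$ on that interval. For $j>n$, put $H_j=H_n$ and $h_j^0=h_n^0$.

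We reveal the sample from left to right, up to $x=3n/2$. We construct final knots $\bar b_j$, provisional cells $\hat I_j=(\hat b_{j-1},\hat b_j]$, and a process $Y(x)$. Start from $\bar b_0=\hat b_0=4\Lambda^3$ and $Y(\hat b_0)=0$, and set
$$\hat b_j=\bar b_{j-1}+H_j\big(Y(\hat b_{j-1})\big),\qquad \bar b_j=\bar b_{j-1}+H_j\big(Y(\hat b_{j-1})+[\chi^-(\hat I_j)]\big).$$
Here $[\cdot]$ denotes truncation at $\pm\epsilon^{5/6}$. On $\hat I_j$, let
$$dY=-g\,d\tilde\mu-\varrho(x)\,dx,\qquad g=\frac{6p(\hat I_j)}{|\hat I_j|}\,\tau\,(y-\bar\ell_{\hat I_j}),$$
where the drift $\varrho\asymp F$ is still to be chosen. The compensator of $g$ integrates to zero over the cell, so
$$Y(\hat b_j)-Y(\hat b_{j-1})=\chi^-(\hat I_j)-\chi^+(\hat I_j)-\int_{\hat I_j}\varrho\,dx.\tag{C.2}$$

Each provisional cell is determined before its samples are revealed. For a predictable drift, the random part of $Y$ is therefore a martingale. Its jumps are $\tilde O(\epsilon^2)$, and its predictable variation is $O(\epsilon^2)$ per unit length. On any interval of length $L$, the martingale Bernstein inequality gives
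$$Y(x)-Y(x')\preceq\epsilon(1+|x-x'|)^{1/2},\tag{C.3}$$
outside an event that is negligible conditionally on the past.

**Step 2: $Y$ can be made to rise on average.** Divide the line to the right of $\hat b_0$ into zones of length $L$. Condition on the state at the start of a zone, assume $L|Y|\le4\Lambda$ there, and measure $x$ from that point. Fix $a\in(0,1]$ and a small constant $\lambda>0$. Run two copies of the recursion through the zone, on the same sample:

- Copy 1 uses $\varrho=aF$.
- Copy 2 uses $\varrho=(a+1/\lambda)F$ for $x\le\lambda L$, and $\varrho=aF$ afterwards.

Then
$$Z(x):=L\big(Y^{(1)}(x)-Y^{(2)}(x)\big)=\min\{x/(\lambda L),1\}+\mathcal M(x),$$
where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle(x)\le Cx/L$ and jumps $o(1)$. We claim that
$$\mathbb E\max\{-Z(L),0\}\ge a_*\tag{C.4}$$
for a constant $a_*\in(0,1]$ independent of $a$.

Let $\Delta_j=\hat b_j^{(1)}-\hat b_j^{(2)}$, which starts at zero. On the event (C.3), and while $|\Delta_j|\le1$,
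$$\Delta_{j+1}-\Delta_j=k_jZ(\hat b_j^{(1)})/L+O(\epsilon^{5/6}),\qquad k_j\asymp1.$$
The errors sum to $O(\epsilon^{1/6})$ over the zone.

By Doob's inequality, the event $\mathcal A=\{\sup_{x\le\lambda L}|\mathcal M|\le\lambda^{1/4}\}$ has probability at least $1/2$ for small $\lambda$. On $\mathcal A$ and (C.3), the separation at $x=\lambda L$ lies in $[c\lambda,C\lambda]$, with $c,C$ independent of $\lambda$. It remains in $[c\lambda/2,2C\lambda]$ for a further distance $\lambda'L$, as long as $|Z|\le6$. Here $\lambda'$ is a small multiple of $\lambda$.

Fix $\lambda$ with $2C\lambda\le1/(20K)$. On each gap $(\hat b_j^{(2)},\hat b_j^{(1)})$, copy 1 then has $\tau\ge0.9$ and copy 2 has $\tau\le-0.9$. By (A.1), on these gaps
$$g^{(1)}-g^{(2)}=\alpha'(x)+\bar\sigma z\beta'(x),\qquad \alpha',\beta'\ge c.$$
The gaps have total length comparable to $L$, and $(1+\bar\sigma^2)n/m=\epsilon^2=L^{-3}$. Thus, if $|Z|\le6$ over the whole further distance, $\langle\mathcal M\rangle$ grows by at least a constant $a_1>0$.

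Let $\mathcal M'=\mathcal M-\mathcal M(\lambda L)$, stopped when $|\mathcal M'|\ge3$ or at $x=(\lambda+\lambda')L$. We have $e^{-t}-1+t\ge t^2/4$ for $|t|\le1$. For fixed $\Gamma$ and large $n$, the Poisson exponential martingale therefore shows that $\exp(-\Gamma\mathcal M'-\Gamma^2\langle\mathcal M'\rangle/4)$ is a submartingale. Separating the three ways of stopping gives
$$\tfrac12\le\mathbb P(\mathcal A)\le e^{4\Gamma}\,\mathbb P(\mathcal A,\ \mathcal M'\le-3)+e^{-3\Gamma}+e^{3\Gamma-a_1\Gamma^2/4}+o(1).$$
Choose $\Gamma$ large. Then, with probability bounded below, $Z$ reaches $(-\infty,-1]$ after $\lambda L$. Since $Z$ is a martingale from $\lambda L$ on, optional stopping proves (C.4).

Take $a=a_*/2$. At the end of each zone we now have two options:

- Keeping copy 1 changes $LY$ by $-a$ on average.
- Keeping the copy with the larger final $Y$ changes $LY$ by at least $a_*-a=a$ on average.

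Either choice uses only samples already revealed.

**Step 3: steering.** Let $w(x)=\bar b_j-b_j^0-4\Lambda^3$, where $j$ is the last index with $\hat b_j\le x$. Put $S=LY+w/\Lambda^2$. In each zone, use the first option if $S\ge0$ at its start, and the second option otherwise.

As long as $|S|\le\Lambda$, we have $|w|\le3\Lambda^3$ and hence $L|Y|\le4\Lambda$. Indeed, $w\ge2\Lambda^3$ forces $LY\le-\Lambda$, so the next increment of $w$ is negative. The case $w\le-2\Lambda^3$ is symmetric, and each increment is at most $K$ in size.

Consider a zone starting from such a state. Let $\Xi$ be the larger of the oscillations of $LY$ in the two copies. The martingale bounds give $\mathbb Ee^{2\Xi}\le C$, and $w$ varies by at most $C(\Lambda+\Xi)$ over the zone. So the mean increment of $S$ is at most $-a/2$ if $S\ge0$, and at least $a/2$ otherwise. The oscillation of $S$ has a bounded exponential moment.

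We finish with the drift argument of Hajek [11]. For a small constant $a_2$, Taylor expansion shows that the conditional mean of $\cosh(a_2S)$ increases by at most $C$ per zone. Stop at the first zone that ends with $|S|>\Lambda/2$ or in which $S$ oscillates by more than $\Lambda/2$. By Markov's inequality, the probability of stopping is at most $Cne^{-c\Lambda}$, which is negligible. Hence $|w|\le3\Lambda^3$ throughout, which is the first assertion.

**Step 4: the remaining assertions.** On the event of Lemma A.1, no truncation is active. So $\Phi_j(\bar h_j)=Y(\hat b_{j-1})+\chi^-(\hat I_j)$ and $\bar b_j-\hat b_j\preceq\epsilon$. By (A.4), the values of $\chi^\pm$ on a final cell and on its provisional cell differ by $\tilde O(\epsilon^{3/2})$. Now (C.1) and (C.2) give
$$G_j(\bar b)=-\int_{\hat I_j}\varrho\,dx+\tilde O(\epsilon^{3/2}+n^{-1})\le-cF.$$
The bound on $\bar h_i-\bar h_j$ follows from $H_i-H_j=O(|i-j|/n)$ and from (C.3), applied to both copies in every zone. ∎

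## Appendix D. Proof of Theorem 3.1

Let $\delta=n^{-\gamma/4}$. Let $t_*$ be the supremum of the times up to which $\theta$ is regular and $\underline b_j-\delta\le b_j\le\bar b_j+\delta$ for all $j$. By Lemma B.1 and (A.8), $t_*>0$. We work on $[0,t_*]$ and show that $t_*=\infty$.

**Step 1: dissipation and regularity.** Since $\|b-b^0\|\preceq\sqrt n$ and $\vartheta\ge1$, (B.7) gives
$$\int_0^{t_*}\|\dot\theta\|^2dt\preceq\vartheta^{4/3}=nF.\tag{D.1}$$
By (B.9), $\|Dh\|\preceq\eta$ and $c_j=\kappa(b_j)h_j+o(1)$. Comparing $h_j-h_j^0$ with its average over $k=\lceil\eta^{-2/3}\rceil$ consecutive cells gives
$$h_j-h_j^0\preceq k^{-1}+\sqrt k\,\eta\preceq\eta^{2/3}.\tag{D.2}$$
As $\eta\le n^{-1/6}$, regularity cannot fail at $t_*$.

**Step 2: the overshoot.** Let $\varphi=(b-\bar b)_+$ and $b'=\bar b+\varphi=\max(b,\bar b)$. The string $b'$ is regular, $0\le\varphi\le\delta$, and $\varphi_0=\varphi_n=0$.

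Where $\varphi_j>0$, (A.12) gives $G_j(b)\le G_j(b')+\tilde O(\epsilon^2)$. Multiply (A.9) by $\varphi_j$ and sum. Using (A.13) between $\bar b$ and $b'$, together with $G_j(\bar b)\le-cF$, we obtain
$$\frac12\frac d{dt}\|\varphi\|^2\le-c\|D\varphi\|^2-cF\sum_j\varphi_j+C\|\dot\theta\|\|D\varphi\|+\tilde O(\|\dot\theta\|^2)+|\Sigma^+|+|\Sigma^-|,\tag{D.3}$$
where
$$\Sigma^+=\sum_j\varphi_j\big(\chi^+(I_j')-\chi^+(\bar I_j)\big),\qquad \Sigma^-=\sum_j\varphi_{j-1}\big(\chi^-(I_j')-\chi^-(\bar I_j)\big).$$

**Step 3: the random terms.** We show that
$$|\Sigma^\pm|\le o(1)\Big(\|D\varphi\|^2+F\sum_j\varphi_j\Big).\tag{D.4}$$
We treat $\Sigma^+$. The argument for $\Sigma^-$ is the same with shifted weights.

Partition the indices into top blocks of size comparable to $\sqrt\delta L$, and bisect these down to singletons. For each block $B$, define
$$t_B=\frac1{|B|}\sum_{j\in B}\varphi_j,\qquad V_B=\sum_{j\in B}|(D\varphi)_j|,\qquad \Sigma_B=\sum_{j\in B}\big(\chi^+(I_j')-\chi^+(\bar I_j)\big).$$
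On $B$, the two strings differ by at most $t_B+V_B$. Lemma C.1 gives $\Omega_B(\bar b)\preceq\epsilon|B|^{3/2}$, and $\Omega_B(b')\le\Omega_B(\bar b)+V_B$. Thus (A.4) yields
$$\Sigma_B\preceq\epsilon\sqrt{|B|(t_B+V_B)}+\delta^{1/8}F|B|.$$

Telescoping over the bisections gives
$$\Sigma^+=\sum_{B\text{ top}}t_B\Sigma_B+\sum_B\ \sum_{B'\text{ a half of }B}(t_{B'}-t_B)\Sigma_{B'}.$$
We have $|t_{B'}-t_B|\le2\min(t_B,V_B)$, and $\min(t,V)\sqrt{t+V}\le t\sqrt{2V}$ for all $t,V\ge0$. For a top block we also have $\epsilon\sqrt{|B|t_B}\le C\delta^{1/4}F|B|$. So every block contributes
$$\tilde O\big(\epsilon t_B\sqrt{|B|V_B}+\delta^{1/8}F|B|t_B\big).$$
Since $V_B\le|B|^{1/2}\|D\varphi\|_B$, Young's inequality bounds the first term by
$$(\log n)^{-2}\|D\varphi\|_B^2+\tilde O\big(F|B|t_B^{4/3}\big).$$
Finally, $t_B^{4/3}\le\delta^{1/3}t_B$. Summing over the $O(\log n)$ levels proves (D.4).

**Step 4: the barrier holds.** By (D.3) and (D.4), $\frac d{dt}\|\varphi\|^2\le\tilde O(\|\dot\theta\|^2)$. Since $\varphi(0)=0$, (D.1) gives $\|\varphi\|^2\preceq nF$.

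Suppose that at some time $\psi=b-\bar b$ has maximum value $\delta$, attained at the index $j$. This index is interior, and $D\psi$ changes sign there. Also $\|D^2\psi\|\le\|Dh\|+\|D\bar h\|\preceq\eta$. Therefore
$$\psi_{j+i}\ge\delta-\tilde O(\eta\,i^{3/2}).$$
Since $\psi_n<0$, it follows that $\varphi\ge\delta/2$ on at least $(\delta/\eta)^{2/3}(\log n)^{-C}$ indices. Hence
$$n^{-2\gamma/3}=\delta^{8/3}\preceq nF\eta^{2/3}=\frac{n^{4/3}}N\le n^{-\gamma},$$
a contradiction. The same argument applies to $(\underline b-b)_+$. Thus $t_*=\infty$, which proves the bound on the knots.

By (D.2), $\mathcal E(b(t))=nR(X)+o(n)$ uniformly in $t$. The bound on the risk follows from (B.9) and (A.6). ∎

## Appendix E. Proof of Theorem 3.2

Let $q_-$ and $q_+$ be the minimum and maximum of $f''(X)^{2/5}X'$ in the original variables. Initially $q_j\in[q_-,q_+]$. The mean $\bar q$ of the $q_j$ does not depend on the knots, and for regular strings
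$$\mathcal E(b)-nR_*\asymp\sum_j(q_j-\bar q)^2.\tag{E.1}$$
Choose $K$ so that $q_j\in[q_-/2,2q_+]$ implies $h_j,\kappa(b_j)h_j\in[3/K,K/3]$. Let $t_*$ be the supremum of the times up to which the flow is regular. By (B.9), regularity cannot fail while all $q_j$ lie in $[q_-/2,2q_+]$.

**Step 1: the mesh varies slowly.** Under the hypotheses of Lemma B.2, apply (B.3) with $d_l=\omega(b_l)^{-2}$ for $i\le l<j$ and $d_l=0$ otherwise. Then $\|Dd\|\le C$ and $-\langle\nabla\mathcal E,d\rangle=(q_j^4-q_i^4)/288$. Hence
$$|q_i-q_j|\le C\|v\|\sqrt{|i-j|}+o(1).\tag{E.2}$$

At a stationary point as in the theorem, $\nu=0$. By (A.8), $e=0$ and the point is regular after enlarging $K$. Then (E.2), (E.1), (A.5) and (A.6) prove the last assertion of the theorem.

Now let $t\le t_*$. If $t\ge s_0$, use (B.8) to choose $t'\in[t-s_0,t]$ with $\|\dot\theta(t')\|^2\le C/n$. Otherwise take $t'=0$. The displacement $d=b(t)-b(t')$ has $\|d\|\le C\beta\sqrt n$. Since the loss decreases, (B.6) or (B.7) gives $\|Dd\|^2\le C\beta$. So $q_j(t)=q_j(t')+o(1)$, and
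$$|q_i(t)-q_j(t)|\le C\sqrt{|i-j|/n}+o(1)\qquad\text{for all }t\le t_*.\tag{E.3}$$

**Step 2: comparison with a deterministic flow.** Let $\dot b^*=-\nabla\mathcal E(b^*)$ with $b^*(0)=b^0$. Then
$$288\,\dot q_j^*=\omega(b_j^*)^4\big((q_{j+1}^*)^4-(q_j^*)^4\big)+\omega(b_{j-1}^*)^4\big((q_{j-1}^*)^4-(q_j^*)^4\big),$$
with the terms for the fixed end knots omitted. By the maximum principle, $q_j^*\in[q_-,q_+]$ for all time. By (A.13), $\|\dot b^*\|\le Ce^{CT}n^{-1/2}$ for $t\le Tn^2$.

Put $d=b-b^*$ and $r=(n+\|d\|^2)^{1/2}$, and consider $t\le\min(t_*,Tn^2)$.

- When $\|\dot\theta\|\le\bar V$, (B.3) and (A.13) give $\dot r\le Cn^{-2}r+\tilde O(\vartheta n^{-1/2})$.
- When $\|\dot\theta\|>\bar V$, we have $\dot r\le2\|\dot\theta\|\le2\|\dot\theta\|^2/\bar V$.

The total dissipation is at most $Cn$. Gronwall's inequality therefore gives
$$r\le e^{CT}\Big(\sqrt n+\tilde O(\vartheta)\,Tn^{3/2}+\frac{Cn^{3/2}}{\log n}\Big)=o(n^{3/2}).$$
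Since $|(Dd)_j|\le K$, this implies $\max_j|d_j|=o(n)$.

Hence the averages of $q$ and $q^*$ over any block containing a fixed fraction of the cells differ by $o(1)$. Letting that fraction be small and using (E.3), we get
$$\min_iq_i^*-o(1)\le q_j\le\max_iq_i^*+o(1).\tag{E.4}$$
In particular, $t_*>Tn^2$.

**Step 3: all later times.** Since $\int\|\dot b^*\|^2dt\le Cn$, there is a time $t_1\le Tn^2$ with $\|\nabla\mathcal E(b^*(t_1))\|^2\le C/(Tn)$. At that time $|q_j^*-\bar q|\le CT^{-1/2}$ for all $j$. By (E.4), (E.1), (B.9) and the monotonicity of the loss,
$$\mathcal L(\theta(t))\le n\big(R_*+C/T+o(1)\big)\qquad\text{for all }t\ge t_1.\tag{E.5}$$

On $[t_1,t_*]$, (A.5) and (E.1) now give $\sum(q_j-\bar q)^2\le n(C/T+o(1))$. Together with (E.3), this yields $\max_j|q_j-\bar q|\le CT^{-1/4}+o(1)$. The constants do not depend on $T$, so one sufficiently large choice of $T$ shows that $t_*=\infty$.

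By (A.6), (E.5) is the asserted bound for late times. For early times, (B.10) shows that the loss falls by at most $CTn+o(n)$ up to time $Tn^2$. Since $\mathcal L(\theta^0)=nR(X)+o(n)$, this completes the proof. ∎

## Appendix F. Proof of Theorems 4.1 and 4.2

We trap the knots between the two barriers. To control the cell lengths we add two-point constraints, in the manner of Kruzhkov's doubling of variables.

Put $k=\lceil\epsilon^{-1/3}\rceil$, $\Psi(l)=\epsilon^{1/2}l(2k-l)$, $\iota=\epsilon^{5/3}$ and $w=b-b^0$. Let $\Pi$ be the polytope of strings with $w_0=w_n=0$ and
$$\underline b_j\le b_j\le\bar b_j\quad(0<j<n),\qquad w_i-w_j\le\Psi(|i-j|)\quad(1\le|i-j|\le k).$$
It contains $b^0$. Since $\Psi(1)=O(\epsilon^{1/6})$, on $\Pi$ we have
$$h_j=h_j^0+o(1),\qquad J_j=o(1),\qquad \mathcal E(b)=nR(X)+o(n).\tag{F.1}$$

For least squares coefficients, $Q=0$ and $P_0=0$. Then (A.10) is a diagonally dominant system for $P$, so $\max|P_j|\le C\max|J_j|$. By (A.8), the least squares coefficients for any $b\in\Pi$ satisfy
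$$c_j=\kappa(b_j)h_j+o(1)\in[2/K,K/2].\tag{F.2}$$

**Lemma F.1.** *Suppose $b$ violates no constraint of $\Pi$ by more than $\iota$, and some constraint is within $\iota$ of equality. For any positive numbers $c_j$, the vector $(J_j/c_j)_j$ points strictly inward with respect to that constraint.*

*Proof.* Suppose first that $|b_j-\bar b_j|\le\iota$. Moving three knots by at most $\iota$ arranges $b_j=\bar b_j$ and $b_{j\pm1}\le\bar b_{j\pm1}$, and changes $G_j$ by $\tilde O(\iota)$. By (A.12),
$$G_j(b)\le G_j(\bar b)+\tilde O(\iota)\le-cF.$$
Then (A.11) gives $J_j<0$. The lower barrier is symmetric.

Suppose next that $w_i-w_j\ge\Psi(l)-\iota$, where $l=|i-j|$. Then $l<k$, because $\Psi(k)\ge\epsilon^{-1/6}$ while $|w|\le8\Lambda^3$. If $i$ is interior, the constraints for the pairs $(i\pm1,j)$ give
$$w_{i+1}-2w_i+w_{i-1}\le-2\epsilon^{1/2}+4\iota.$$
By (A.7), $J_i<0$. In the same way, $J_j>0$ if $j$ is interior. At least one of the two indices is interior, since $k<n$. ∎

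*Proof of Theorem 4.2.* For a regular parameter, the map $\dot\theta\mapsto\nabla_\theta u\cdot\dot\theta$ is a bijection onto the $2n$-dimensional space of functions that are affine on each cell. Away from the samples, (4.1) therefore says $\nabla_\theta u\cdot\dot\theta=\ell-u$. Comparing the jumps in value and in slope at $b_j$ gives
$$\dot b_j=J_j/c_j,\qquad \dot c_j=(\ell_{j+1}'-\ell_j')-c_j.$$
Near $\Pi$, the slope jump $\ell_{j+1}'-\ell_j'$ lies in $[2/K,K/2]$. By (F.2), $c_j$ starts in that interval, so it stays there.

The conclusion of Lemma F.1 holds in a neighbourhood of $\Pi$ and is preserved by convex combinations. Hence no Filippov solution leaves $\Pi$. The theorem follows from Lemma C.1, (F.1) and (A.6). ∎

*Proof of Theorem 4.1.* Minimize $\mathcal L$ over $b\in\Pi$ and all coefficients. A minimizer exists because $\mathcal L$ is continuous and is coercive in the coefficients, uniformly on $\Pi$. By (F.2), it has $c_j>0$.

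Clarke's necessary condition [5, Section 2.4] says that, at a minimizer of a locally Lipschitz function over a closed convex set, some subgradient $g$ satisfies $\langle g,\dot\theta\rangle\ge0$ for every feasible direction $\dot\theta$. Share the samples at knots according to $g$, and take the direction with $\nabla_\theta u\cdot\dot\theta=-e$. Its knot components are $J_j/c_j$, so it is feasible by Lemma F.1. Therefore
$$0\le\langle g,\dot\theta\rangle=-\int(u-y)\,e\,d\mu=-\|e\|_\mu^2.$$
Thus $e=0$ and $J=0$. By Lemma F.1, no constraint is within $\iota$ of equality.

It follows that this point minimizes $\mathcal L$ among all networks whose knots lie within $\iota/2$ of its own. In particular, it is a local minimum. The displayed estimates follow from Lemma C.1, (F.1), (A.5) and (A.6).

Finally, outside a negligible event, consecutive samples are at distance $\tilde O(n/m)=\tilde O(1/N)$. Crossing at most $N^{1/7}$ samples therefore moves a knot by $\tilde O(N^{-6/7})$, which is less than $\iota/2=N^{-5/6}/2$. ∎
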